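# Multi-Stream Quickest Change Detection Is Single-Stream Detection Plus $M$ Sequential Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent monitors $M$ streams, samples one per time step, and must detect a change in one of them. We determine the cost of the sampling constraint with no assumption on the post-change distribution $Q$. For delays below a fixed fraction of the average run length, the attainable worst-case delays have the form $d(Q)+\Theta(M\,s(Q))$ once $M$ exceeds a universal constant. Here $d$ is the delay of a single-stream detector with the same run length constraint, and $s$ is the sample size of a sequential test of level $1/4$. In one direction, we combine a detector and a test, used as black boxes, into a multi-stream procedure with this delay at every change-point. In the other, we extract a matching detector and test from every multi-stream procedure. Both directions are non-asymptotic, have universal constants, and hold for all $Q$ simultaneously. We also show that no sampling rule can shorten the average run length of a CUSUM, GLR or Shiryaev–Roberts detector.

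## 1 INTRODUCTION

A monitoring system often has more data sources than it can read. If it reads one of $M$ streams per step, it must locate a changed stream before it can collect enough evidence for an alarm. This paper asks how much delay that search adds.

Kartzman, Hawkins and Hale [1] study the problem for a mean shift of unknown and arbitrarily small size. They run a Generalized Likelihood Ratio (GLR) detector on each stream and compare the result with the same detector on one stream. Their bounds lose a factor $M$ in average run length and add a term of order $M\cdot(\text{delay})^{2/3}$ to the delay. The delay bound covers a change at time zero, and one of its terms is approximated.

Their comparison suggests a question that does not depend on the model. Can the multi-stream problem be expressed entirely through single-stream problems? We show that it can, and that two such problems are involved. One is change detection. The other is sequential testing at a constant level, which does not involve the false alarm constraint at all.

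Our contributions are the following.

1. For a class of detectors that includes GLR, every sampling rule preserves the single-stream average run length (Theorem 1).
2. We give an algorithm, *Patrol-and-Probe*, whose delay at every change-point is $d(Q)+O(Ms(Q))$, up to a negligible remainder (Theorem 2). A variant has delay $(1+\epsilon)d(Q)+O(Ms(Q)/\epsilon)$ under Lorden's criterion and allows composite pre-change classes (Theorem 3).
3. Every procedure has delay at least $d(Q)+(cM-C)s(Q)$ for some detector and some test (Theorem 4). The coefficient of $d$ is one in both directions, so this identifies the price of the constraint even when it is of lower order than the delay.

**Related Literature.** For known distributions, cyclic scanning rules were studied in [2] and shown to be second-order optimal in [3]. Unknown parameters are treated under a lower bound on the change in [4], and for finite parameter sets in [5, 6]. The procedure of [6] is first-order optimal. Huang et al. [7] prove first-order optimality of UCB sampling for known distributions and leave their GLR version unanalyzed. Doss and Zhu [8] bound the number of samples from unchanged streams, for known distributions and a change at time zero. See [9] for a survey. We know of no published result that gives bounded excess delay for unrestricted $Q$, or a model-free converse.

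Several ingredients have precedents. The passage from one-sided tests to detectors is due to Lorden [10], and Ramdas [11] characterizes testability and detectability in a single stream. Separate statistics for sampling and stopping appear in [12]. The proof of Theorem 1 resembles the summed Shiryaev–Roberts martingale of [7], with a different potential. Our converse uses the stationary change-point of [13, 14] and Riesz's rising sun lemma [15].

**Notation.** We write $[M]=\{1,\dots,M\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. The symbols $\mathbb P_Q,\mathbb E_Q$ refer to one i.i.d. sequence with law $Q$. To permit randomization, each observation carries an independent uniform mark, which we suppress and split into independent marks as needed.

## 2 PROBLEM FORMULATION AND BACKGROUND

### 2.1 Problem Formulation

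There are $M\ge2$ independent streams with values in a measurable space and a known pre-change law $P$. At time $t$ the agent selects $A_t\in[M]$ using its history $\mathcal F_{t-1}$ and possibly randomization. It then receives a fresh observation $X_t$.

Under $\mathbb P_{j,\nu,Q}$, the observation has law $Q$ if $A_t=j$ and $t>\nu$, and law $P$ otherwise. Under $\mathbb P_\infty$ there is no change. The agent knows none of $j,\nu,Q$.

A procedure consists of a sampling rule and a stopping time $\tau\ge1$. Its Average Run Length is $\mathrm{ARL}=\mathbb E_\infty[\tau]$. The delays of Pollak [16] and Lorden [10] are

$$
\mathrm{EDD}(Q)=\sup_{j,\nu}\mathbb E_{j,\nu,Q}[\tau-\nu\mid\tau>\nu],\qquad
\mathrm{WADD}(Q)=\sup_{j,\nu}\operatorname*{ess\,sup}\mathbb E_{j,\nu,Q}[(\tau-\nu)^+\mid\mathcal F_\nu].
$$

Only $\nu$ with $\mathbb P_\infty(\tau>\nu)>0$ are considered. The *waste* is $W=\#\{\nu<t\le\tau:A_t\ne j\}$, and we set

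$$
\mathrm{EW}(Q)=\sup_{j,\nu}\mathbb E_{j,\nu,Q}[W\mid\tau>\nu].
$$

Clearly $\mathrm{EW}\le\mathrm{EDD}\le\mathrm{WADD}$.

**Problem 1.** Given $\gamma\ge2$, describe the functions $Q\mapsto\mathrm{EDD}(Q)$ attainable subject to $\mathrm{ARL}\ge\gamma$.

Stopping at time $\lceil\gamma\rceil$ gives delay at most $\lceil\gamma\rceil$ without using any data. We therefore study delays below a fixed fraction of $\gamma$.

### 2.2 Single-Stream Detection Procedures

A *monotone detector* is a stopping time $\sigma\ge1$ on one sequence such that

$$
\sigma(x_1,x_2,\dots)\le i+\sigma(x_{i+1},x_{i+2},\dots)\qquad\text{for all }i. \tag{1}
$$

Thus earlier data never postpone an alarm. CUSUM, GLR, and Shiryaev–Roberts rules started from zero are monotone, as are their mixture versions. We write

$$d(Q)=\mathbb E_Q[\sigma].$$

By (1), this is also the detector's Pollak and Lorden delay. Theorem 4 shows that restricting attention to monotone detectors costs nothing in our characterization.

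### 2.3 Screening Tests

A *screening test* is a stopping time $T\in\{1,2,\dots,\infty\}$ with $\mathbb P_P(T<\infty)\le1/4$. Its sample size at $Q$ is

$$s(Q)=\inf\{n:\mathbb P_Q(T\le n)\ge3/4\}.$$

This definition involves neither $\gamma$ nor $M$.

## 3 THE PATROL-AND-PROBE ALGORITHM

The inputs are a monotone detector $\sigma$ and a screening test $T$. The test decides where to sample, and the detector decides when to stop.

A sequential test has a fixed starting time, whereas a change can occur at any time. We first turn $T$ into block tests that can be repeated indefinitely at all scales. Put $n_k=2^{k+9}$ for $k\ge0$.

**Lemma 1.** From $T$ alone one can construct $\{0,1\}$-valued functions $\chi_k$ of $n_k/2$ observations with the following properties.

1. The numbers $\beta_k=\mathbb P_P(\chi_k=1)$ satisfy $\sum_k\beta_k\le10^{-3}$.
2. If $s(Q)<\infty$, there is a scale $k=k(Q)$ with $s(Q)\le n_k\le2^{10}s(Q)$ and $\mathbb P_Q(\chi_k=1)^2\ge0.99$.

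A block of $n_k$ observations is *flagged* if $\chi_k=1$ on both halves. A *probe of scale $k$* reads fresh blocks of length $n_k$ from one stream. It ends after block $R$, where $R$ is the first $r$ such that fewer than $r/2$ of its first $r$ blocks are flagged. Probes end quickly under $P$. Under $Q$, a probe of scale $k(Q)$ usually never ends.

**Algorithm 1 (Patrol-and-Probe).**

1. Time is divided into rounds $u=1,2,\dots$. Each round contains one *patrol* observation from every stream.
2. At the end of round $in_k$, for each $i\ge1$, $k\ge0$ and $m\in[M]$, examine the last $n_k$ patrol observations of stream $m$. If this block is flagged, open a probe $(m,k,i)$ of scale $k$ on stream $m$.
3. Every observation from stream $m$ is passed to that stream's copy of $\sigma$. Stop when any copy stops.

There are two ways to schedule the probes.

*Decaying version.* Observation number $\ell$ of probe $(m,k,i)$ is due in round

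$$
in_k+\Big\lceil\frac{n_k\ell}{n_k+\ell}\Big\rceil. \tag{2}
$$

A round takes its patrol observations and then all due probe observations, one probe at a time. A probe accelerates as it survives. In round $(i+1)n_k$ it either ends or keeps the sensor.

The scheduler and the detectors are restarted every $H=\lfloor\gamma/2\rfloor$ steps. We call the periods between restarts *epochs*. To randomize their phase, draw $U$ uniformly from $\{0,\dots,H-1\}$. The first $U$ steps of the first epoch are run before time one, on simulated $P$-data that the detectors do not see.

*Constant version.* Fix $\epsilon\in(0,1]$ and put $b=\lceil4/\epsilon\rceil$. Every $b$-th step is a patrol step, and these steps visit the streams cyclically, so a round lasts $bM$ steps. Every other step serves the open probe whose triggering block *began* most recently, with ties broken in a fixed order. If no probe is open, stream 1 is sampled. This version has no restarts and no simulation.

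## 4 PERFORMANCE GUARANTEES

Section 4.1 gives the general upper bounds, Section 4.2 specializes them to real-valued data, and Section 4.3 gives the converse. Proofs are in Appendix A.

### 4.1 Distribution-Independent Results

**Theorem 1.** Suppose there is no change, stream $m$ has law $P_m$, and $\sigma$ is monotone with $\mathbb E_{P_m}[\sigma]\ge\gamma$ for all $m$. Run one copy of $\sigma$ on each stream under any sampling rule, which may also restart copies. The first alarm time satisfies

$$
\mathbb E_\infty[\tau]\ge\gamma,\qquad \mathbb P_\infty(\tau\le t)\le t/\gamma\quad\text{for all }t.
$$

This applies to the algorithm of [1] and removes the factor $1/M$ from Theorem 1 there. The simulations in [1] had suggested that this factor was unnecessary.

**Theorem 2.** Let $\sigma$ be monotone with $\mathbb E_P[\sigma]\ge\gamma$, and let $T$ be a screening test. The decaying version has $\mathrm{ARL}\ge\gamma$. For every $Q$ with $d(Q)+Ms(Q)\le c\gamma$,

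$$
\mathrm{EW}(Q)\le CMs(Q),\qquad
\mathrm{EDD}(Q)\le d(Q)+CMs(Q)+C\,\frac{d(Q)^2}{\gamma}.
$$

The last term accounts for restarts. It tends to zero as $\gamma\to\infty$ whenever $d(Q)=O(\log\gamma)$.

**Theorem 3.** Let $\mathcal P$ be any class of pre-change laws. Suppose $\sigma$ is monotone, and that $\mathbb E_P[\sigma]\ge\gamma$ and $\mathbb P_P(T<\infty)\le1/4$ for all $P\in\mathcal P$. Let the streams have unknown, possibly different, pre-change laws in $\mathcal P$. The constant version has $\mathrm{ARL}\ge\gamma$, and for every $Q$,

$$
\mathrm{WADD}(Q)\le(1+\epsilon)\,d(Q)+\frac{CMs(Q)}{\epsilon}.
$$

The constant version never stops exploring. Lorden's criterion forces this.

**Proposition 1.** Suppose a procedure has $\mathrm{WADD}(Q')\le L$ for some $Q'$ and some integer $L$. Let $Q\ll P$ be such that $Q^{\otimes2L}$ and $P^{\otimes2L}$ differ by at most $1/4$ on every event. Then

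$$
\mathbb E_{1,0,Q}[W]\ge(M-1)\Big(\frac{\mathbb E_{1,0,Q}[\tau]}{8L}-1\Big).
$$

So if one change must be caught within $O(M/\epsilon)$ steps after every history, a fraction of order $\epsilon$ of the samples is wasted during long detections of weak changes.

### 4.2 Results for Real-Valued Observations

On the real line, one screening test serves every alternative. Let $\Delta(Q)$ be the supremum distance between the distribution functions of $Q$ and $P$.

**Corollary 1.** There is a sampling and restart rule, depending only on $P$, $M$ and $\gamma$, with the following property. Used with any monotone detector satisfying $\mathbb E_P[\sigma]\ge\gamma$, it gives $\mathrm{ARL}\ge\gamma$ and

$$
\mathrm{EDD}(Q)\le d(Q)+CM\,\frac{\log\log(16/\Delta(Q))}{\Delta(Q)^2}+C\,\frac{d(Q)^2}{\gamma}
$$

for every $Q\ne P$ for which the right side is at most $c\gamma$.

Consider the Gaussian or Bernoulli GLR detector of [1] with threshold $\lambda$, and let $\gamma$ be its single-stream ARL. Under $P$, each window statistic reaches $\lambda$ with probability at most $2e^{-\lambda}$, so a union bound gives $\gamma\ge ce^{\lambda/2}$. The GLR statistic dominates the true log-likelihood ratio, so $d(Q)=O(\lambda)$. Hence, for each fixed shift and all large $\lambda$,

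$$
\mathrm{EDD}(Q)\le d(Q)+O(M),
$$

with a constant independent of $\lambda$. Single-stream upper bounds of any order therefore transfer to $M$ streams with bounded error, at every change-point and with no lower bound on the shift.

### 4.3 Optimality Properties of Patrol-and-Probe

The converse applies to every procedure.

**Theorem 4.** Consider any $M$-stream procedure with $\mathrm{ARL}\ge\gamma$. There exist a screening test $T$ and a monotone detector $\sigma$ with $\mathbb E_P[\sigma]\ge\gamma$ such that, simultaneously for all $Q$ with $\mathrm{EDD}(Q)\le\gamma/192$,

$$
\mathrm{EW}(Q)\ge cMs(Q),\qquad
\mathrm{EDD}(Q)\ge d(Q)+(cM-C)\,s(Q).
$$

Moreover, $d(Q)\le Cs(Q)\log(2+\gamma/s(Q))$ for these $Q$.

The test is obtained by watching the procedure sample. We hide the data in one stream of a simulation, and reject if that stream receives too large a share of the samples or an alarm comes early. A maximal inequality controls the first event at all time scales at once.

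Together, Theorems 2–4 answer Problem 1.

**Corollary 2.** For any procedure with $\mathrm{ARL}\ge\gamma$, take $(\sigma,T)$ from Theorem 4. Let $\mathrm{EDD}^\star$ be the delay of the decaying version built from this pair. Let $\mathrm{WADD}^\star$ be that of the constant version with $\epsilon=1$. For every $Q$ with $\mathrm{EDD}(Q)\le c\gamma$,

$$
\mathrm{EDD}(Q)\ge d(Q)+(cM-C)s(Q),\qquad \mathrm{EDD}^\star(Q)\le d(Q)+CMs(Q),
$$

$$
d(Q)+Ms(Q)\le C\,\mathrm{EDD}(Q),\qquad \mathrm{WADD}^\star(Q)\le C\,\mathrm{EDD}(Q).
$$

For a class $\mathcal Q$, let $n^*$ be the least sample size at which $P$ can be tested against $\mathcal Q$ with both errors at most $1/4$. Let $d^*$ be the infimum of $\sup_{\mathcal Q}d(Q)$ over monotone detectors with $\mathbb E_P[\sigma]\ge\gamma$.

**Corollary 3.** Suppose $d^*+Mn^*\le c\gamma$. Over procedures with $\mathrm{ARL}\ge\gamma$,

$$
\inf\,\sup_{\mathcal Q}\mathrm{EDD}\;\asymp\;\inf\,\sup_{\mathcal Q}\mathrm{WADD}\;\asymp\;d^*+Mn^*.
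$$

Among those with $\sup_{\mathcal Q}\mathrm{EDD}\le\gamma/192$, the minimax waste is $\inf\sup_{\mathcal Q}\mathrm{EW}\asymp Mn^*$.

Known testing rates now give the minimax waste directly.

| $P$ | $\mathcal Q$ | Order of $n^*$ | Order of minimax waste |
|---|---|---|---|
| Arbitrary | One law at Hellinger distance $h$ | $h^{-2}$ [17] | $M/h^2$ |
| $\mathcal N(0,I_p)$ | Mean shifts of norm at least $\delta$, with $\delta\le1$ | $\sqrt p/\delta^2$ [18] | $M\sqrt p/\delta^2$ |
| Uniform on $p\ge2$ symbols | Total variation at least $\delta$, with $\delta\le1/4$ | $\sqrt p/\delta^2$ [19, 20] | $M\sqrt p/\delta^2$ |

## 5 CONCLUSION

Multi-stream detection under a sampling constraint splits into single-stream detection and constant-level sequential testing, and the two costs add. The split holds for arbitrary distributions and in both directions.

The constants in our proofs are large, and we make no claim about practical performance. The results assume one changed stream, and Theorems 2 and 4 assume a known pre-change law. A converse for composite pre-change classes remains open.

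## A PROOFS

### A.1 Basic Facts

**Fact 1.** Let $S$ be binomial with parameters $r,p$. Each of $\{S\ge r(p+x)\}$ and $\{S\le r(p-x)\}$ has probability at most $e^{-2rx^2}$ for $x\ge0$ (Hoeffding). Also, $\mathbb P(S\ge r/2)\le2^rp^{r/2}$.

**Fact 2** ([21]). The empirical distribution function of $n$ i.i.d. real observations satisfies $\mathbb P(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$.

**Fact 3** (Rising sun lemma). Let $a_1,\dots,a_n\in\{0,1\}$ and $\theta>0$. Call $v\in\{0,\dots,n-1\}$ *heavy* if $a_{v+1}+\dots+a_{v+t}>\theta t$ for some $1\le t\le n-v$. There are at most $\theta^{-1}\sum_ia_i$ heavy indices.

*Proof.* Take the first heavy $v$ and a corresponding $t$. Then take the first heavy index that is at least $v+t$, and continue. The intervals $[v,v+t)$ are disjoint and cover all heavy indices. Each has length less than $\theta^{-1}(a_{v+1}+\dots+a_{v+t})$. ∎

When analyzing Algorithm 1, we generate observations from independent *tables*. Each possible patrol or probe request of each stream, in each epoch, has its own entry with that stream's pre-change law. The changed stream has a second table with law $Q$, which is read after the change. No entry is read twice, so this gives the correct law. The tables also determine whether a probe would be opened, and how long it would last, even if the algorithm never reaches it.

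### A.2 Block Tests and Probes

**Proof of Lemma 1.** Let $I_l=(2^{l-1},2^l]$ for $l\ge0$. Given $2^{k+8}$ observations and $0\le i\le k$, put $l=k-i$ and $r=2^{i+8}$. Split the observations into $r$ pieces of length $2^l$ and run $T$ on each. Let $E_{l,i}$ be the event that at least $r/2$ runs stop and at least one stops at a time in $I_l$. Set $\chi_k=1$ on $\bigcup_{i\le k}E_{k-i,i}$, and $\chi_k=0$ otherwise.

Write $p_l=\mathbb P_P(T\in I_l)$, so that $\sum_lp_l\le1/4$. Choose the run that stops in $I_l$, and apply Markov's inequality to $3^S$, where $S$ counts the other runs that stop. This gives

$$
\mathbb P_P(E_{l,i})\le rp_l\,3^{1-r/2}(3/2)^{r-1}=2rp_l(3/4)^{r/2}.
$$

Therefore $\sum_k\beta_k\le\sum_{i\ge0}2^{i+7}(3/4)^{2^{i+7}}<10^{-3}$.

Now let $k$ be least with $2^k\ge s(Q)$, and write $q_l=\mathbb P_Q(T\in I_l)$. We have $\sum_{l\le k}q_l\ge3/4$ and $\sum_{i\ge0}2^{-i-4}=1/8$. Hence there is a least $i\le k$ with $q_{k-i}\ge2^{-i-4}$. By minimality, $\mathbb P_Q(T\le2^{k-i})\ge5/8$. Fact 1 gives

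$$
\mathbb P_Q(E_{k-i,i})\ge1-e^{-r/32}-e^{-rq_{k-i}}\ge1-e^{-8}-e^{-16}.
$$

The square of this bound exceeds $0.99$, and $s(Q)\le n_k\le2^{10}s(Q)$. ∎

For $x\ge2$, a *confirmation of scale $k$ and strength $x$* reads fresh blocks of length $n_k$. It succeeds at the first $r\ge\log_2x$ for which at least $r/2$ of its first $r$ blocks are flagged.

**Lemma 2.**

1. Under $P$, at every scale $k$, a probe has $\mathbb E[R^2]\le2$ and $\mathbb E[(R+1)^4]\le25$. A confirmation succeeds with probability at most $16\beta_kx^{-2}$.
2. Under $Q$, at scale $k(Q)$, a probe ends with probability at most $1/4$. Hence a patrol block opens a never-ending probe with probability at least $1/2$. A confirmation uses at most $\log_2x+2$ blocks on average.

*Proof.* Under $P$ a block is flagged with probability $\beta_k^2$. By Fact 1, at least half of $r$ blocks are flagged with probability at most $(2\beta_k)^r\le500^{-r}$. Thus $\mathbb P(R>r)\le500^{-r}$, which gives the moment bounds. With $r_0=\lceil\log_2x\rceil$, the probability of confirmation is at most

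$$
\sum_{r\ge r_0}(2\beta_k)^r\le4\beta_k4^{1-r_0}\le16\beta_kx^{-2}.
$$

Under $Q$, fewer than half of $r$ blocks are flagged with probability at most $5^{-r}$. Summing over $r\ge1$ bounds the probability that a probe ends by $1/4$. The mean number of blocks in a confirmation is at most $r_0+\sum_{r\ge r_0}5^{-r}\le\log_2x+2$. ∎

### A.3 Distribution-Independent Proofs

**Proof of Theorem 1.** Put $\gamma_m=\mathbb E_{P_m}[\sigma]$. If $\gamma_m=\infty$, replace that copy by $\sigma\wedge n$ with $n$ large enough that its mean is at least $\gamma$. This preserves (1) and can only decrease $\tau$.

For a finite word $x$ on which $\sigma$ has not stopped before the last letter, define

$$
h_m(x)=\mathbb E_{P_m}\big[\sigma(x,X_1,X_2,\dots)-|x|\big].
$$

By (1), $0\le h_m(x)\le\gamma_m$, and the empty word has value $\gamma_m$. If $\sigma$ stops at the last letter, then $h_m(x)=0$. Otherwise $h_m(x)=1+\mathbb E_{P_m}[h_m(x,X_1)]$.

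Let $x_t^m$ be the word read by the current copy on stream $m$ at time $t$, and put

$$\Phi_t=\sum_m\big(\gamma_m-h_m(x^m_t)\big).$$

Then $\Phi_0=0$, $\Phi_t\ge0$ and $\Phi_\tau\ge\gamma$. A restart cannot increase $\Phi$. Each observation increases its conditional mean by exactly one, whichever stream is chosen. Hence

$$
\gamma\,\mathbb P_\infty(\tau\le t)\le\mathbb E_\infty[\Phi_{\tau\wedge t}]\le\mathbb E_\infty[\tau\wedge t].
$$

This gives the tail bound. If $\mathbb E_\infty[\tau]<\infty$, letting $t\to\infty$ gives $\mathbb E_\infty[\tau]\ge\gamma$. ∎

**Proof of Theorem 2.** The ARL bound is Theorem 1. Fix $j,\nu,Q$, and write $k=k(Q)$, $n=n_k$ and $d=d(Q)$. By the choice of $c$, we may assume $d+8Mn\le H/2$. For the analysis, let the scheduler and its restarts continue after alarms.

Let $a=(\nu+U)\bmod H$ be the number of completed steps of the current epoch at time $\nu$. It is uniform on $\{0,\dots,H-1\}$.

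*Step 1: removing the conditioning.* By Theorem 1, a pre-change epoch, or part of one, has no alarm with probability at least $1/2$, given $U$. Let $p\ge1/2$ be this probability for a full epoch.

The number of epochs after the first that have ended by time $\nu$ is $(\lfloor(\nu+U)/H\rfloor-1)^+$. It always lies in $\{e_0,e_0+1\}$ for some fixed integer $e_0\ge0$. Epochs are independent given $U$, so $\mathbb P(\tau>\nu)\ge p^{e_0}/8$.

If $\Psi\ge0$ depends only on $U$ and the tables of the current and later epochs, then $\mathbb E[\Psi\mathbf 1\{\tau>\nu\}]\le p^{e_0}\mathbb E[\Psi]$. Thus

$$
\mathbb E[\Psi\mid\tau>\nu]\le8\,\mathbb E[\Psi]. \tag{3}
$$

*Step 2: lengths of rounds.* Run the current epoch on its $P$-tables, with no change and no restart. Let $Z_u\ge M$ be the length of round $u$.

For each stream and each scale $l$, at most one probe is active in round $u$. If that probe reads $R$ blocks, consecutive values of $n_l\ell/(n_l+\ell)$ in (2) differ by at least $(R+1)^{-2}$. It therefore takes at most $(R+1)^2$ observations in one round. It is opened with probability $\beta_l^2$, independently of $R$. Minkowski's inequality and Lemma 2 give

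$$
\|Z_u\|_2\le M\Big(1+5\sum_l\beta_l\Big)\le2M.
$$

Put $Y_i=\sum_{(i-1)n<u\le in}Z_u$. Then $Y_i\ge Mn$ and $\|Y_i\|_2\le2Mn$.

*Step 3: waste without restarts.* Now run the current epoch with the change after step $a$, again with no restart. Let $B$ be the total number of later observations from streams other than $j$. The two runs agree through step $a$, so step $a+1$ lies in the same round in both. Define $I$ so that this round lies in $((I-1)n,In]$.

For $g\ge1$, the probe $(j,k,I+g)$ and its triggering block use only the $Q$-table. Let $G$ be the first $g$ for which that table opens a never-ending probe. By Lemma 2, $G$ is geometric with $\mathbb E[G]\le2$. It is independent of $a$ and the $P$-tables.

By (2), the run never passes round $(I+G+1)n$. In each round, an unchanged stream takes no more observations than it did in Step 2. Therefore

$$
B\le Y_I+Y_{I+1}+\dots+Y_{I+G+1}.
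$$

At most $Y_i$ values of $a$ give $I=i$, and $I\le\lceil H/(Mn)\rceil$. Averaging over $a$ and using Cauchy–Schwarz,

$$
\mathbb E[B]\le\frac1H\sum_{i\le\lceil H/(Mn)\rceil}\ \sum_{l\ge0}\mathbb P(G+1\ge l)\,\mathbb E[Y_iY_{i+l}]
\le\frac{2}{Mn}\cdot4\cdot(2Mn)^2=32Mn. \tag{4}
$$

For an epoch that begins after the change we have $I=1$. The corresponding mean is then at most $8Mn$.

*Step 4: the delay.* In the run of Step 3, the successive post-change observations of stream $j$ are i.i.d. with law $Q$. They are independent of $U$ and $\mathcal F_\nu$. Let $N$ be the value of $\sigma$ on this sequence, so $\mathbb E[N\mid\tau>\nu]=d$. By (1), an alarm occurs within $N+B$ steps unless a restart comes first.

Likewise, each later epoch runs for at most $d+8Mn\le H/2$ steps on average before it alarms or ends. By Markov's inequality it produces an alarm with probability at least $1/2$. The time $\tau'$ from the next restart to an alarm therefore has mean at most $2(d+8Mn)$, and its mean waste is at most $16Mn$. Both are independent of $U$ and of all earlier epochs.

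With (3) and (4), this gives $\mathrm{EW}(Q)\le CMn$. Also, on $\{\tau>\nu\}$,

$$
\tau-\nu\le N+B+\mathbf 1\{N+B>H-a\}\,\tau'.
$$

Take $x=4\sqrt{MnH}$. Since $H-a$ is uniform on $[H]$ and independent of $N$,

$$
\mathbb P(N+B>H-a)\le\mathbb P(H-a<2N)+\mathbb P(H-a<2x)+\mathbb P(B>x)\le\frac{2d}{H}+16\sqrt{\frac{Mn}{H}}.
$$

Apply (3) to every term except $N$:

$$
\mathbb E[\tau-\nu\mid\tau>\nu]\le d+256Mn+16(d+8Mn)\Big(\frac{2d}H+16\sqrt{\frac{Mn}H}\Big).
$$

Now use $d\le H$, $Mn\le H$ and $2d\sqrt{Mn/H}\le d^2/H+Mn$. The right side is at most $d+CMn+Cd^2/H$. Since $n\le2^{10}s(Q)$ and $H\ge\gamma/4$, the theorem follows. ∎

**Proof of Theorem 3.** The ARL bound is Theorem 1. The functions $\chi_k$ depend only on $T$, so Lemmas 1 and 2 apply to each stream $m$ with its own numbers $\beta_k^m$.

Fix $j,\nu,Q$ with $d(Q)$ and $s(Q)$ finite. Condition throughout on a history $\mathcal F_\nu$ with $\tau>\nu$, and let $n=n_{k(Q)}$.

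Consider the patrol blocks of stream $j$ at scale $k(Q)$ whose rounds lie entirely after $\nu$. Let $t_1$ be the time at which the first of them opens a never-ending probe. Each block spans $nbM$ steps, so Lemma 2 gives $\mathbb E[t_1-\nu]\le3nbM$. After $t_1$, the priority rule ensures that every non-patrol step serves a probe whose triggering rounds lie after $\nu$.

Fix $t>\nu$ and put $D=(\tau\wedge t)-\nu$. By (1), the expected number of these $D$ steps spent on stream $j$ is at most $d(Q)$. At most $D/b$ of the steps after $t_1$ are patrol steps.

It remains to count probe observations on unchanged streams. Fix $m\ne j$, a scale $k$, and a patrol block whose rounds lie after $\nu$. Its probe contributes only if $\tau\wedge t$ exceeds the block's midpoint, an event known at that midpoint. Its length is at most $n_kR$ times the value of $\chi_k$ on the second half of the block. This product is independent of the history at the midpoint and has mean at most $2\beta^m_kn_k$.

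At most $2D/(n_kbM)$ such midpoints precede $\tau\wedge t$. The expected total contribution is therefore at most

$$
\sum_{m\ne j}\sum_k2\beta_k^mn_k\cdot\frac{2\,\mathbb E[D]}{n_kbM}\le\frac{\mathbb E[D]}b.
$$

Thus $\mathbb E[D]\le3nbM+d(Q)+2\mathbb E[D]/b$. Since $b\ge4$,

$$
\mathbb E[D]\le(1+4/b)\,d(Q)+6nbM.
$$

Let $t\to\infty$. ∎

**Proof of Proposition 1.** Fix $m\ne1$ and a multiple $v$ of $2L$. On $\{\tau>v\}$, let $E_v$ be the event that the procedure stops or samples stream $m$ within the next $2L$ steps.

Until stream $m$ is sampled, a change there has no effect. So $\mathbb P_\infty(E_v\mid\mathcal F_v)=\mathbb P_{m,v,Q'}(E_v\mid\mathcal F_v)\ge1/2$, by Markov's inequality. The assumptions on $Q$ then give $\mathbb P_{1,0,Q}(E_v\mid\mathcal F_v)\ge1/4$ almost surely on $\{\tau>v\}$.

The number of events $E_v$ that occur is at most one plus the number of samples from stream $m$. Its mean is at least

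$$\frac14\sum_v\mathbb P_{1,0,Q}(\tau>v)\ge\frac{\mathbb E_{1,0,Q}[\tau]}{8L}.$$

Sum over $m\ne1$. ∎

### A.4 Real-Valued Observations

**Proof of Corollary 1.** We use a test of the type introduced in [22]. Let $F$ be the distribution function of $P$, and put

$$x_k=\sqrt{2^{-k-1}\log\big(16(k+1)^2\big)}.$$

Let $T$ be the first $2^k$ with $\|F_{2^k}-F\|_\infty>x_k$. By Fact 2, its level is at most $\sum_{k\ge0}1/(8(k+1)^2)<1/4$. If $2x_k<\Delta(Q)$, the same fact gives $\mathbb P_Q(T\le2^k)\ge7/8$. Hence

$$s(Q)\le C\Delta(Q)^{-2}\log\log(16/\Delta(Q)).$$

Apply Theorem 2, whose sampling and restart rule does not depend on $\sigma$. ∎

### A.5 Optimality Proofs

**Proof of Theorem 4.** We may assume that $\Gamma=\mathbb E_\infty[\tau]$ is finite. Otherwise truncate $\tau$ at a constant large enough to keep its mean at least $\gamma$. This cannot increase EDD or EW.

*Step 1: a simulator.* Draw $J$ uniformly from $[M]$, and independently draw $V$ with

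$$\mathbb P(V=v)=\mathbb P_\infty(\tau>v)/\Gamma.$$

Simulate the procedure through time $V$ under $\mathbb P_\infty(\cdot\mid\tau>V)$, and then continue until it stops. After time $V$, answer requests for stream $J$ from an input sequence, and all other requests with simulated $P$-data. Let $D=\tau-V$, and let $W$ be the number of these $D$ steps not spent on $J$.

With input law $Q$, given $(J,V)=(j,v)$, the run has law $\mathbb P_{j,v,Q}(\cdot\mid\tau>v)$. Hence

$$
\mathbb E_Q[D]\le\mathrm{EDD}(Q),\qquad w:=\mathbb E_Q[W]\le\mathrm{EW}(Q).
$$

With input law $P$, every nonnegative function $f$ satisfies

$$
\mathbb E_P[f(J,V,\text{run})]=\frac1{M\Gamma}\sum_{j=1}^M\mathbb E_\infty\Big[\sum_{v=0}^{\tau-1}f(j,v,\text{run})\Big]. \tag{5}
$$

In particular, $\mathbb P_P(D=t)\le1/\gamma$ for each $t$.

None of the constructions below depends on $Q$. In their analysis, $Q$ is any law with $\mathrm{EDD}(Q)\le\gamma/192$.

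*Step 2: the screening test.* Put $\theta=3/(2M)\le3/4$. Let $N(t)$ count the requests for $J$ in the first $t$ steps after $V$. Run the simulator for at most $\gamma/12$ such steps, and reject in either of two cases:

- The request at step $t$ makes $N(t)>\theta t$. In this case reject *before* answering it.
- The procedure raises an alarm.

Let $T_0$ be the number of inputs read at rejection, or $\infty$ if there is no rejection.

Apply Fact 3 to $a_t=\mathbf 1\{A_t=j\}$, $t\le\tau$, and sum over $j$. Each run has at most $\tau/\theta$ heavy pairs $(j,v)$. By (5),

$$
\mathbb P_P(T_0<\infty)\le\frac1{M\theta}+\frac1{12}=\frac34.
$$

On $\{D\le\gamma/12\}$ the test rejects. If $t$ is its last completed step, then $T_0=N(t)\le\theta t$. Therefore

$$
T_0\le\frac{\theta}{1-\theta}\big(t-N(t)\big)\le\frac{6W}M.
$$

Under $Q$, each of $\{D>\gamma/12\}$ and $\{W>16w\}$ has probability at most $1/16$. Thus

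$$\mathbb P_Q(T_0\le96w/M)\ge7/8.$$

The event $\{T_0=0\}$ does not depend on the input and has probability at most $3/4$. So $96w/M\ge1$, and we may replace $T_0$ by $\max(T_0,1)$.

Run 256 independent copies on interleaved inputs, and let $T$ be the time at which 208 have rejected. By Fact 1, $T$ has level at most $e^{-2}<1/4$. Under $Q$, it is at most $256\cdot96w/M$ with probability at least $1-e^{-2}$. Consequently

$$
cMs(Q)\le w\le\mathrm{EW}(Q)\le\gamma. \tag{6}
$$

This proves the first assertion. From now on, blocks, probes and confirmations are those built from this $T$.

*Step 3: a short description of the change-point.* We will turn simulated alarms into a detector by confirming them. Many values of $V$ lead to the same false alarm, and the confirmation must compensate for this multiplicity. To keep it short, we encode $V$ by two numbers that are small under $Q$.

For a run and a stream $j$, build a *tape* from time zero as follows. Append every observation from $j$. At every $M$-th step spent on other streams, append an auxiliary observation that the procedure does not see. In the simulator, auxiliary entries of the tape of $J$ are drawn from $P$ through time $V$ and read from the input afterwards. Identity (5) still holds, with auxiliary entries of law $P$.

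Any $M$ consecutive steps append at least one entry. The tape lengths $L_j$ at time $\tau$ satisfy $\sum_jL_j\le2\tau$. The number of inputs read by the simulator is at most

$$
D-W+W/M+1\le D-W/2+1. \tag{7}
$$

Fix a scale $k$ and write $n=n_k$. Run probes of scale $k$ back to back along the tape, and call them *cycles*. For $v<\tau$, define:

- $\kappa(v)$, the number of cycles that end during $(v,\tau]$;
- $\alpha(v)$, the number of steps from the last cycle end at or before $v$ to time $v$, counting time zero as a cycle end.

On each run, $v\mapsto(\kappa(v),\alpha(v))$ is injective. Writing $\kappa=\kappa(V)$ and $\alpha=\alpha(V)$, identity (5) gives

$$
\mathbb P_P(\kappa=i,\ \alpha=a)\le1/\gamma\qquad\text{for all }i,a\ge0. \tag{8}
$$

Now take $k=k(Q)$. Each cycle after the one in progress at time $V$ reads only $Q$-data, and ends with conditional probability at most $1/4$. Therefore $\mathbb E_Q[\kappa]\le2$.

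The variable $\alpha$ does not depend on the input, so its mean can be computed from (5). Extend each tape beyond $\tau$ with fresh $P$-data. A cycle of $R$ blocks lasts at most $MnR$ steps, so it contributes at most $(MnR)^2$ to $\sum_{v<\tau}\alpha(v)$. Whether a cycle begins before $\tau$ is independent of its own $R$, and at most $1+L_j/n$ cycles do so. By Lemma 2,

$$
\mathbb E_Q[\alpha]\le\frac{2M^2n^2}{M\Gamma}\Big(M+\frac{2\Gamma}n\Big)=\frac{2M^2n^2}{\Gamma}+4Mn\le CMn. \tag{9}
$$

The last inequality uses $Mn\le C\gamma\le C\Gamma$, which follows from (6).

*Step 4: the detector.* At each position of a single input stream, and for each $k$, independently with probability $1/n_k$, launch two trials that read the input from that position onward.

- A *simulated trial* runs an independent simulator from Step 3 until its alarm. It then runs a confirmation of scale $k$ and strength $x=M(\kappa+1)\big(2+\alpha/(Mn_k)\big)$.
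- A *direct trial* runs only a confirmation of scale $k$ and strength $2+\gamma/n_k$.

The launch decisions and the simulator use the mark at the starting position. Let $\sigma$ be the first time any trial succeeds. The same rule is applied at every position, so $\sigma$ is monotone.

Under $P$, Lemma 2 and (8) bound the success probability of a simulated trial by

$$
\frac{16\beta_k}{M^2\gamma}\sum_{i\ge0}\frac1{(i+1)^2}\sum_{a\ge0}\Big(2+\frac a{Mn_k}\Big)^{-2}
\le\frac{16\beta_k}{M^2\gamma}\cdot2\cdot Mn_k\le\frac{16\beta_kn_k}{\gamma}.
$$

A direct trial succeeds with probability at most $2\beta_kn_k/\gamma$, because $(2+y)^2\ge8y$. So each position launches a successful trial with probability at most $18\sum_k\beta_k/\gamma\le1/(2\gamma)$. It follows that

$$
\mathbb E_P[\sigma]\ge\sum_{t\ge0}\Big(1-\frac t{2\gamma}\Big)^+\ge\gamma.
$$

Under $Q$, follow the first launch at scale $k(Q)$. The mean wait for it is at most $n$. The direct trial gives

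$$
d(Q)\le n\big(3+\log_2(2+\gamma/n)\big)\le Cs(Q)\log(2+\gamma/s(Q)).
$$

For the simulated trial, Jensen's inequality, (9) and $\mathbb E_Q[\kappa]\le2$ give $\mathbb E_Q[\log_2x]\le\log_2M+C$. By (7) and Lemma 2,

$$
d(Q)\le\mathrm{EDD}(Q)-\frac w2+Cs(Q)\log(2M).
$$

Finally, $w\ge cMs(Q)$ by (6). The term $C\log(2M)$ is at most $cM/4$ plus a universal constant. Hence $\mathrm{EDD}(Q)\ge d(Q)+(cM-C)s(Q)$ after renaming the constants. ∎

**Proof of Corollary 2.** Theorem 4 gives the first inequality. It also gives $Ms\le C\,\mathrm{EDD}$ and $d\le\mathrm{EDD}+Cs$, so $d+Ms\le C\,\mathrm{EDD}$. Thus Theorem 2 applies when $\mathrm{EDD}\le c\gamma$, and then $s\le\gamma$. Its remainder satisfies

$$
\frac{d^2}\gamma\le Cs\cdot\frac s\gamma\log^2\Big(2+\frac\gamma s\Big)\le Cs.
$$

This gives the bound on $\mathrm{EDD}^\star$. Theorem 3 gives $\mathrm{WADD}^\star\le2d+CMs\le C\,\mathrm{EDD}$. ∎

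**Proof of Corollary 3.** A fixed-sample test of size $n$ defines a screening test with values in $\{n,\infty\}$. Conversely, a screening test defines the fixed-sample test that rejects on $\{T\le n\}$. Hence $n^*=\inf_T\sup_{\mathcal Q}s(Q)$.

The upper bounds follow from Theorems 2 and 3, using a detector with $\sup_{\mathcal Q}d\le2d^*$. For small $c$, the decaying version then has $\sup_{\mathcal Q}\mathrm{EDD}\le\gamma/192$.

For the lower bounds, a procedure with $\sup_{\mathcal Q}\mathrm{EDD}>\gamma/192$ already has delay above $d^*+Mn^*$. For any other procedure, Theorem 4 gives

$$
Mn^*\le C\sup_{\mathcal Q}\mathrm{EW}\le C\sup_{\mathcal Q}\mathrm{EDD},\qquad d^*\le C\sup_{\mathcal Q}\mathrm{EDD}.\qquad∎
$$
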